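# On the Noise Thresholds for Strong Convergence of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which gradient noise is compatible with convergence of the iterates in smooth convex minimization on an infinite-dimensional Hilbert space. Let the noise covariance be dominated by a bounded operator $Q$. For unbiased oracles, almost sure strong convergence is achievable if and only if $Q$ is Hilbert–Schmidt, so the variance may be infinite. An adaptively truncated Halpern iteration attains this threshold. An a priori bound on the expected objective gap is achievable for every $Q$, but a single method can have both properties if and only if $Q$ has finite trace. Finite trace is also the exact threshold for convergence under a predictable bias, however small. The negative results cover all randomized methods, allow exact function values, and produce almost surely unbounded iterates. In particular, no derivative-free method converges to a minimizer for every smooth convex objective that has one.

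## 1. Introduction

Consider a convex function $f$ with $L$-Lipschitz gradient on a separable real Hilbert space $\mathcal H$. Suppose that $S:=\operatorname{argmin}f$ is not empty, and fix an anchor $u$. Colao and Foglia [4] studied the stochastic form of Halpern's scheme [9],

$$
X_{n+1}=\alpha_nu+(1-\alpha_n)(X_n-\varepsilon_nG_n),\qquad G_n=\nabla f(X_n)+b_n+\xi_n .
$$

They proved almost sure strong convergence to $P_S(u)$ under weighted summability conditions on the predictable bias $b_n$ and on the variance of the martingale noise $\xi_n$. Under different hypotheses they bounded the expected objective gap, and they found a regime in which both conclusions hold. Their finite-difference applications are set in $\mathbb R^d$.

We ask which oracles permit these conclusions when the method is arbitrary. Let $\dim\mathcal H=\infty$, and let the conditional covariance of $\xi_n$ be at most $\sigma_n^2Q$, where $\sum_n\sigma_n^{-2}=\infty$. The usual finite-variance assumption corresponds to $\operatorname{tr}Q<\infty$. Theorem 5.5 gives the following classification.

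- Without bias, an a priori bound on the expected gap is achievable for every bounded $Q$.
- Without bias, convergence to $P_S(u)$ is achievable exactly when $\operatorname{tr}Q^2<\infty$.
- One method can do both exactly when $\operatorname{tr}Q<\infty$.
- With any positive, vanishing allowance for bias, convergence is achievable exactly when $\operatorname{tr}Q<\infty$.

The two thresholds arise as follows. A method can always learn finitely many coordinates of a gradient. To converge, it must also know when the remaining coordinates are small. Testing this requires $\operatorname{tr}Q^2<\infty$, whereas estimating those coordinates within a prescribed number of calls requires $\operatorname{tr}Q<\infty$. A predictable bias can defeat the test. Finitely many function values cannot perform it at all, which yields the impossibility result for derivative-free methods (Corollary 6.1).

Earlier work, including the statistical ideas used here, is discussed in Section 7.

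## 2. Preliminaries

From now on $\mathcal H$ is infinite-dimensional, $(e_i)_{i\ge1}$ is an orthonormal basis, and $\Pi_d$ is the projection onto its first $d$ vectors. We write $\mathrm{Cvx}_L$ for the convex functions with $L$-Lipschitz gradient that attain their minimum. Fix $L>0$, $u\in\mathcal H$, a bounded self-adjoint operator $Q\succeq0$, and positive sequences with

$$
\sum_n\sigma_n^{-2}=\infty,\qquad \beta_n\to0 .
$$

The Hilbert–Schmidt norm is $\|Q\|_{\rm HS}=(\operatorname{tr}Q^2)^{1/2}$.

A *method* is a sequence of Borel maps that produce, from a random seed and the first $n$ oracle answers, a query point $Z_n$ and an output $X_n$ in $\mathcal H$. It may depend on all the data just fixed. In a *run* on $f$, these points are adapted to a filtration $(\mathcal F_n)$, and the answer to the query $Z_n$ is the coordinate sequence

$$
G_n=\nabla f(Z_n)+b_n+\xi_n\in\mathbb R^{\mathbb N}.
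$$

Here $b_n\in\mathcal H$ is $\mathcal F_n$-measurable and $\xi_n$ is $\mathcal F_{n+1}$-measurable. For every finitely supported $x$,

$$
\mathbb E[\langle\xi_n,x\rangle\mid\mathcal F_n]=0,\qquad
\mathbb E[\langle\xi_n,x\rangle^2\mid\mathcal F_n]\le\sigma_n^2\langle Qx,x\rangle. \tag{2.1}
$$

When $\operatorname{tr}Q=\infty$, the noise need not belong to $\mathcal H$. We use three types of runs:

- *biased*: $\mathbb E\|b_n\|^2\le\beta_n^2$;
- *unbiased*: $b_n=0$;
- *Gaussian*: $b_n=0$, and given $\mathcal F_n$ the noise is centered Gaussian with covariance $\sigma_n^2Q$.

**Definition 2.1.** Fix a type of run. Each requirement below is imposed for every $f\in\mathrm{Cvx}_L$ and every run of that type. A method is *minimizing* if $f(X_n)\to\min f$ in probability. It is *selecting* if $\|X_n-P_S(u)\|\to0$ a.s. It has an *a priori bound* if

$$
\mathbb Ef(X_n)-\min f\le r_n(z)\qquad\text{for all }n\text{ and all }z\in S,
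$$

where the functions $r_n\colon\mathcal H\to[0,\infty)$ do not depend on $f$ or on the run, are equicontinuous at each point, and tend to zero pointwise.

The familiar bounds $c_n(1+\|u-z\|^2)$ with $c_n\to0$ have this form. The definition also permits arbitrarily slow rates that depend on the regularity of $z$.

A *batch of precision $m$* at $x$ consists of consecutive calls at $x$ until the sum of their $\sigma_n^{-2}$ reaches $m$. The answers are averaged with weights proportional to $\sigma_n^{-2}$. Conditionally on the start of the batch, the averaged noise is centered and has covariance at most $Q/m$. If the batch starts at a deterministic time $n$, the averaged bias has $L^2$ norm at most $\sup_{l\ge n}\beta_l$.

We use two standard consequences of maximal coupling. The total variation distance between countable product measures is at most the sum of the distances between their factors. If two finite processes have the same initial law and transition kernels $\kappa_m$ and $\tilde\kappa_m$, then

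$$
\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le\sum_m\mathbb E_{\mathbb P}\,\mathrm{TV}(\kappa_m,\tilde\kappa_m), \tag{2.2}
$$

where both kernels are evaluated at the same history.

## 3. Strong convergence under Hilbert–Schmidt noise

Given gradient estimates $g_k\in\mathcal H$, consider

$$
x_0=u,\qquad x_{k+1}=\frac1{k+2}\,u+\frac{k+1}{k+2}\Bigl(x_k-\frac{g_k}L\Bigr). \tag{3.1}
$$

As in [4], we compare this sequence with its exact counterpart.

**Lemma 3.1.** *Set*

$$
\rho_k:=\frac1{L(k+1)}\sum_{i<k}(i+1)\|g_i-\nabla f(x_i)\|.
$$

*If $\rho_k\to0$, then $x_k\to P_S(u)$ strongly. Moreover, for every $z\in S$,*

$$
f(x_k)-\min f\le\frac{4L\|u-z\|^2}{k+1}+L\rho_k^2 .
$$

*Proof.* The map $T=I-\nabla f/L$ is nonexpansive with fixed-point set $S$ [1]. Let $(y_k)$ solve (3.1) with exact gradients. Wittmann's theorem [19] gives $y_k\to P_S(u)$, and Lieder's theorem [14] gives $\|y_k-Ty_k\|\le2\|u-z\|/(k+1)$. By induction $\|y_k-z\|\le\|u-z\|$, so convexity yields

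$$
f(y_k)-\min f\le\frac{2L\|u-z\|^2}{k+1}.
$$

Nonexpansiveness also gives

$$
(k+2)\|x_{k+1}-y_{k+1}\|\le(k+1)\|x_k-y_k\|+\frac{k+1}L\|g_k-\nabla f(x_k)\|,
$$

and hence $\|x_k-y_k\|\le\rho_k$. Finally, smoothness and $\|\nabla f(y)\|^2\le2L(f(y)-\min f)$ imply

$$
f(x)-\min f\le2(f(y)-\min f)+L\|x-y\|^2. \qquad\square
$$

Assume now that $\|Q\|_{\rm HS}\le M$ for some $M\in(0,\infty)$. Choose integers $d_1<d_2<\cdots$ with

$$
\|(I-\Pi_{d_l})Q(I-\Pi_{d_l})\|_{\rm HS}\le4^{-l}.
$$

Given a point $x$ and a tolerance $\delta\in(0,1]$, perform the following rounds for $d=1,2,\dots$

1. Take two successive batches $A$ and $B$ at $x$, each of precision $m_d:=40Md^3/\delta^3$.
2. Compute $R_d:=\lim_{l\to\infty}\sum_{d<i\le d_l}A_iB_i$.
3. If $R_d\le\delta^2$, stop and return $\hat g:=\Pi_dA$.

Thus $R_d$ estimates the squared norm of the part of the gradient that would be discarded.

**Lemma 3.2.** *In an unbiased run, the limits $R_d$ exist and the procedure stops, almost surely. Conditionally on its start,*

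$$
\mathbb P\bigl(\|\hat g-\nabla f(x)\|>2\delta\bigr)\le\delta .
$$

*Proof.* Condition on the history at the start of round $d$. Write $g=\nabla f(x)$, $A=g+\xi$ and $B=g+\xi'$. Let $P$ project onto finitely many coordinates, and put $\kappa=\|PQP\|_{\rm HS}/m_d$. Then

$$
\langle PA,PB\rangle-\|Pg\|^2=\langle Pg,\xi\rangle+\langle Pg,\xi'\rangle+\langle P\xi,P\xi'\rangle .
$$

Each of the first two terms has second moment at most $\kappa\|Pg\|^2$. For the third, condition on the first batch and then diagonalize $PQP$:

$$
\mathbb E\langle P\xi,P\xi'\rangle^2\le\frac{\mathbb E\langle QP\xi,P\xi\rangle}{m_d}\le\kappa^2 .
$$

Consequently,

$$
\mathbb E\bigl(\langle PA,PB\rangle-\|Pg\|^2\bigr)^2\le6\kappa\|Pg\|^2+3\kappa^2. \tag{3.2}
$$

For $P=\Pi_{d_{l+1}}-\Pi_{d_l}$, the square roots of these bounds are summable in $l$, and so are the numbers $\|Pg\|^2$. Hence $R_d$ exists a.s. Set $s_d=\|(I-\Pi_d)g\|^2$ and $\kappa_d=M/m_d$. Fatou's lemma and (3.2) give

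$$
\mathbb E(R_d-s_d)^2\le6\kappa_ds_d+3\kappa_d^2 .
$$

Since $s_d\to0$ and $\kappa_d\to0$, the conditional probability of stopping in round $d$ tends to one. The procedure therefore terminates a.s.

If $s_d>2\delta^2$, stopping requires $|R_d-s_d|\ge s_d/2$. By Chebyshev's inequality, this has probability at most $15\kappa_d/\delta^2$. Also, $\mathbb P(\|\Pi_d\xi\|>\delta)\le d\kappa_d/\delta^2$. The probability that either failure occurs in some round is at most

$$
\sum_d\frac{16d\kappa_d}{\delta^2}=\frac{2\delta}5\sum_d\frac1{d^2}<\delta .
$$

If neither occurs, then $\|\hat g-g\|^2\le3\delta^2$. $\square$

**Theorem 3.3.** *Let $Q$ be Hilbert–Schmidt. In (3.1), compute $g_k$ by the above procedure at $x_k$ with $\delta=(k+1)^{-2}$, and keep $X_n=Z_n=x_k$ during this computation. This method is selecting for unbiased runs.*

*Proof.* Every step terminates a.s. By Lemma 3.2 and Borel–Cantelli, almost surely $\|g_k-\nabla f(x_k)\|\le2(k+1)^{-2}$ for all large $k$. Thus $\rho_k=O((\log k)/k)$, and Lemma 3.1 applies. $\square$

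## 4. A priori bounds

With finite trace, ordinary minibatching suffices, in the manner of [3].

**Proposition 4.1.** *If $\operatorname{tr}Q<\infty$, there is a method that is selecting and has an a priori bound for biased runs, and hence for unbiased runs.*

*Proof.* At step $k$ of (3.1), discard calls until all later $\beta_n$ are at most $(k+1)^{-3}$. Then let $g_k$ be a batch of precision $(1+\operatorname{tr}Q)(k+1)^6$. The number of calls is deterministic, and

$$
\|g_k-\nabla f(x_k)\|_{L^2}\le2(k+1)^{-3}.
$$

It follows that $\rho_k\le Y/(L(k+1))$ for a single random variable $Y$ with $\|Y\|_{L^2}\le4$. Lemma 3.1 gives a.s. convergence and

$$
\mathbb Ef(x_k)-\min f\le\frac{4L\|u-z\|^2}{k+1}+\frac{16}{L(k+1)^2}. \qquad\square
$$

**Proposition 4.2.** *For every bounded $Q$, there is a method with an a priori bound for unbiased runs.*

*Proof.* In epoch $d$, start from $x_0=u$ and take $d^3$ steps $x_{i+1}=x_i-\varepsilon\Pi_dg_i$. Here $\varepsilon=1/(2Ld^2)$ and $g_i$ is a batch of precision one at $x_i$. The projected noise has variance at most $d\|Q\|$. For $w\in u+\operatorname{ran}\Pi_d$, smoothness, convexity and Young's inequality give the standard estimate (cf. [12])

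$$
\mathbb Ef(x_{i+1})-f(w)\le\frac{\mathbb E\|x_i-w\|^2-\mathbb E\|x_{i+1}-w\|^2}{2\varepsilon}+\varepsilon d\|Q\| .
$$

Take $w=u+\Pi_d(z-u)$ with $z\in S$. The average of $x_1,\dots,x_{d^3}$ then has expected gap at most

$$
\frac{L\|z-u\|^2}d+\frac{\|Q\|}{2Ld}+\frac L2\|(I-\Pi_d)(z-u)\|^2 .
$$

These functions of $z$ are equicontinuous and tend to zero. Output the average from the last completed epoch, and output $u$ until the first epoch ends. $\square$

## 5. Necessity of the thresholds

In this section we give the method more information. Call $n$ also returns the exact numbers

$$
f(Z_n)\qquad\text{and}\qquad\langle\nabla f(Z_n),Z_m\rangle,\quad m\le n. \tag{5.1}
$$

Only the positivity of $\sigma_n$ and $\beta_n$ will be used. After rescaling the objective and these sequences, we may take $L=6$.

Suppose that $\operatorname{tr}Q^p=\infty$, where $p\in\{1,2\}$. There are an orthonormal sequence $(\varphi_k)_{k\ge0}$ and numbers $0<q_k\le\bar q:=\|Q\|$ with

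$$
Q\succeq Q':=\sum_{k\ge1}q_k\,\varphi_k\otimes\varphi_k,\qquad\sum_{k\ge1}q_k^p=\infty .
$$

If $Q$ is compact, use its eigenvectors. Otherwise, the spectral subspace of $[q,\infty)$ is infinite-dimensional for some $q>0$, and we take $q_k=q$ there.

Partition the positive integers into sets $I_1,I_2,\dots$ with $\sum_{k\in I_j}q_k^p=\infty$. To do so, cut the series into finite blocks of mass at least one and assign infinitely many blocks to each $j$. Let $\mathcal H_j$ be the closed span of $\{\varphi_k:k\in I_j\}$. We identify its elements with their coordinates in this system.

### 5.1. A family of objectives

Fix numbers $\theta_j\ge0$ with $\theta_0=0$ and $|\theta_{j+1}-\theta_j|\le1$. The main case is $\theta_j=j$. Let $t_1=4$, $t_{j+1}\ge4t_j$ and $\lambda_j=2^{-j}t_j^{-2}$. Put

$$
h(s)=\sqrt{1+s^2}-1,\qquad K=\{y\varphi_0+z:\ z\perp\varphi_0,\ \|z\|\le1+y\}.
$$

For $v=(v_j)_{j\ge1}$ with $v_j\in\mathcal H_j$, define

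$$
F_v(x)=\tfrac12\operatorname{dist}(x,K)^2+\sum_{j\ge1}\lambda_j\,h\bigl(\langle\varphi_0+t_jv_j,x\rangle-\theta_j\bigr). \tag{5.2}
$$

Since $|h'|\le1$ and $0\le h''\le1$, this function is convex and smooth whenever $\sum_j2^{-j}\|v_j\|^2<\infty$. That condition holds a.s. in all our random constructions.

The $j$th term can be made small by a short move along $v_j$. A method that cannot use $v_j$ must instead move its $\varphi_0$-coordinate close to $\theta_j$. Indeed, $h(1)>1/3$, so

$$
F_v(x)\le\lambda_j/3\ \text{ and }\ t_j|\langle v_j,x\rangle|\le1
\quad\Longrightarrow\quad|\langle\varphi_0,x\rangle-\theta_j|\le2. \tag{5.3}
$$

Call $v_j$ *regular* if $1/2\le\|v_j\|\le2$. For $y\ge0$ and $0\le m\le\infty$, set

$$
w_m(y)=y\varphi_0+\sum_{1\le i\le m}\frac{\theta_i-y}{t_i\|v_i\|^2}\,v_i .
$$

**Lemma 5.1.**

*(a) If all $v_i$ are regular, then $F_v\in\mathrm{Cvx}_6$, $\min F_v=0$, and every $w_\infty(y)$ is a minimizer. Moreover,*

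$$
\|w_\infty(0)\|\le1,\qquad\|w_\infty(\theta_j)-w_{j-1}(\theta_j)\|\le3/t_{j+1}.
$$

*(b) If $v_i$ is regular for $i<j$ and $t_i\|v_i\|\le1/2$ for $i\ge j$, then $F_v\in\mathrm{Cvx}_6$ and $\min F_v\le\lambda_j/10$.*

*Proof.* In both cases, the Lipschitz constant of the gradient is at most $1+\sum_i\lambda_i(1+4t_i^2)\le6$.

Suppose that $v_i$ is regular for $i\le m$. The component of $w_m(y)$ orthogonal to $\varphi_0$ has norm at most

$$
2\Bigl(\sum_{i\ge1}i^216^{-i}\Bigr)^{1/2}+2y\Bigl(\sum_{i\ge1}16^{-i}\Bigr)^{1/2}\le1+y .
$$

Thus $w_m(y)\in K$, and the first $m$ terms of the series in (5.2) vanish at this point. This proves (a), except for the last estimate. That estimate follows from $|\theta_{j+l}-\theta_j|\le l$, $t_{j+l}\ge4^{l-1}t_{j+1}$ and $2(\sum_{l\ge1}l^216^{1-l})^{1/2}<3$.

In case (b), $h(s)\le|s|$ gives

$$
F_v(w_{j-1}(\theta_j))\le\lambda_j\sum_{l\ge1}l\,32^{-l}\le\lambda_j/10 .
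$$

On a sublevel set, both $\operatorname{dist}(x,K)$ and the $j$th term of the series are bounded. Writing $x=y\varphi_0+z$ with $z\perp\varphi_0$, we obtain $\|z\|\le|y|+c$ and $|y|\le c+\|z\|/2$ for some constant $c$. Hence $F_v$ is coercive and attains its minimum. $\square$

### 5.2. Simulating the oracle

We have

$$
\nabla F_v(x)=\Gamma+\sum_ja_jv_j,\qquad|a_j|\le\lambda_jt_j\le1,
$$

where $\Gamma\in\mathcal H$ and the $a_j$ depend on $v$ only through the *measurements* $(\langle v_j,x\rangle)_{j\ge1}$.

We generate the noise from arrays $V_n=(V_{n,k})_{k\ge1}$, called *copies*. On $I_j$ they have the form

$$
V_n=v_j+c_n^{(j)}+\eta_n .
$$

Here $c_n^{(j)}$ is predictable, $\sum_j\|c_n^{(j)}\|^2<\infty$, and the $\eta_{n,k}$ are fresh independent centered Gaussians of variance at most $\sigma_n^2q_k$. The *reference law* $\nu$ is the law of independent centered Gaussians with variances exactly $\sigma_n^2q_k$.

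At the query $Z_n$, return

$$
G_n=\Gamma+\sum_j\sum_{k\in I_j}\Bigl(a_jV_{n,k}+\sigma_n\sqrt{(1-a_j^2)q_k}\,W_{n,k}\Bigr)\varphi_k+\sigma_nW_n'. \tag{5.4}
$$

The $W_{n,k}$ are independent standard Gaussians, and the $W'_n$ are independent centered Gaussian sequences with covariance $Q-Q'$. Each $e_i$-coordinate of the series converges a.s., since it is conditionally a sum of independent Gaussians with summable means and variances.

For fixed $v$, formula (5.4) defines a run on $F_v$ that satisfies (2.1), with

$$
\|b_n\|^2\le\sum_j\|c_n^{(j)}\|^2. \tag{5.5}
$$

If all $c_n^{(j)}$ vanish and $\eta$ has law $\nu$, the run is Gaussian.

The *transcript of length $n$* lists the following, in order:

1. the seed of the method and the variables $W,W'$;
2. the copies $V_0,\dots,V_{n-1}$;
3. the measurements at $Z_0,\dots,Z_{n-1}$.

The answers (5.1) and (5.4) are determined by these data. Thus $X_n$ is a function of the transcript, and each $Z_m$ is a function of the entries preceding its measurements.

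We will use one further observation. Suppose that the $v_j$ are independent and Gaussian, conditionally on items 1 and 2. By induction, they remain so after each measurement. Their conditional laws are given by ordinary Gaussian conditioning, with the queries treated as fixed vectors.

### 5.3. Obstructions to convergence

The next lemma hides a vector of norm about one in finitely many observations.

**Lemma 5.2.** *Fix $j$, a horizon $n\ge1$, and $\delta>0$. There is a centered Gaussian family $(\zeta_k,N_{0,k},\dots,N_{n-1,k})_{k\in I_j}$, independent across $k$, in which only finitely many $\zeta_k$ are nonzero, with the following properties.*

*(i) $\mathbb E\|\zeta\|^2=1$, $\ \max_k\mathbb E\zeta_k^2\le\delta$, and $\mathbb E\|\mathbb E[\zeta\mid N]\|^2\le\delta$.*

*(ii) The law of $N$ is within $\delta$ of $\nu$ in total variation, and its covariance dominates that of $\nu$.*

*(iii) $N_m=\zeta+c_m+\eta_m$, where the $\eta_{m,k}$ are independent of one another and of $\zeta$, with variances in $(0,\sigma_m^2q_k]$. If $p=2$, then $c_m=0$ and $\eta$ has law $\nu$. If $p=1$, then $c_m=-\mathbb E[\zeta\mid N_0,\dots,N_{m-1}]$.*

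*Proof.* Let $\tau=\sum_{m<n}\sigma_m^{-2}$. For a finite set $J\subset I_j$, put $\Lambda=\sum_{k\in J}q_k^p$. Give $\zeta_k$ the variance $\pi_k=q_k^p/\Lambda$ for $k\in J$, and variance zero otherwise. The mass $\Lambda$ can be made arbitrarily large.

Let $p=2$. The vector $(N_{m,k}/(\sigma_m\sqrt{q_k}))_{m<n}$ has as covariance the identity plus a rank-one matrix with eigenvalue $x_k=\tau\pi_k/q_k$. The relative entropy of the law of $N$ with respect to $\nu$ is therefore

$$
\tfrac12\sum_k\bigl(x_k-\log(1+x_k)\bigr)\le\tfrac14\sum_kx_k^2=\frac{\tau^2}{4\Lambda}.
$$

Pinsker's inequality gives (ii) for large $\Lambda$. Furthermore,

$$
\mathbb E\bigl(\mathbb E[\zeta_k\mid N]\bigr)^2=\frac{\pi_k^2}{\pi_k+q_k/\tau}\le\frac{\tau\pi_k^2}{q_k}.
$$

Let $p=1$, and take $\Lambda>\tau$. Recursively, set

$$
s_{m,k}=\operatorname{Var}(\zeta_k\mid N_0,\dots,N_{m-1})\le\pi_k<\sigma_m^2q_k,
$$

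and give $\eta_{m,k}$ the variance $\sigma_m^2q_k-s_{m,k}$. Then $N_{m,k}$ is independent of the earlier observations and has variance $\sigma_m^2q_k$. Hence $N$ has exactly the law $\nu$. Since $\mathbb E[\zeta_kN_{m,k}]=s_{m,k}$,

$$
\mathbb E\bigl(\mathbb E[\zeta_k\mid N]\bigr)^2=\sum_{m<n}\frac{s_{m,k}^2}{\sigma_m^2q_k}\le\frac{\tau\pi_k^2}{q_k}.
$$

In both cases, $\sum_k\tau\pi_k^2/q_k\le\tau\bar q^{\,p-1}/\Lambda$ and $\max_k\pi_k\le\bar q^{\,p}/\Lambda$. This gives (i) for large $\Lambda$. $\square$

Properties (i) and (ii) pass to shorter horizons. Note also that $\operatorname{Var}\|\zeta\|^2\le2\delta$ and $\mathbb E\|c_m\|^2\le\delta$.

**Theorem 5.3.** *Assume one of the following.*

*(a) $\operatorname{tr}Q^2=\infty$, and the method is minimizing for Gaussian runs.*

*(b) $\operatorname{tr}Q=\infty$, and the method is minimizing for biased runs.*

*Then there are $f\in\mathrm{Cvx}_L$ with a minimizer in the unit ball, a run on $f$ of the same type, and integers $n_j\uparrow\infty$ such that, almost surely, for all large $j$,*

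$$
\|X_{n_j}\|>j\qquad\text{or}\qquad|\langle\varphi_0,X_{n_j}\rangle-\theta_j|\le2. \tag{5.6}
$$

*In particular, the choice $\theta_j=j$ gives $\sup_n\|X_n\|=\infty$ a.s.*

*Proof.* Take $p=2$ in case (a) and $p=1$ in case (b). Let $t_j=4^j$.

*Step 1: the models.* Let $\gamma_i\in\mathcal H_i$ be independent centered Gaussian vectors. Their coordinates are independent and have strictly positive variances, chosen so small that $\mathbb E\|\gamma_i\|^2\le1$ and

$$
\mathbb P\bigl(t_i\|\gamma_i\|>1/(2i)\bigr)\le2^{-i-2}. \tag{5.7}
$$

Their purpose is to make the exact measurements nondegenerate.

Stage $i$ consists of the vector $v_i=\gamma_i+\zeta_i$ and the copies $V_m=\gamma_i+N_m^{(i)}$ on $I_i$, where $(\zeta_i,N^{(i)})$ is independent of $\gamma_i$. Different stages are independent. A stage has two versions.

- It is *inactive* if $\zeta_i=0$ and $N^{(i)}$ has law $\nu$.
- It is *active* if $(\zeta_i,N^{(i)})$ comes from Lemma 5.2, with parameters $n_i$ and $\delta_i$ to be chosen. For $m\ge n_i$, let $N_m^{(i)}$ be $\zeta_i$ plus fresh reference noise.

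Under $\mathbb P_j$, exactly the stages $i<j$ are active. Under $\mathbb P$, all stages are active. The parameters will be chosen in the order $n_1,\delta_1,n_2,\delta_2,\dots$

For an active stage, let $D_i$ be the event that $v_i$ is regular and

$$
\mathbb E\bigl[\|c_m^{(i)}\|^2\mid\zeta_i\bigr]\le2^{-i}\beta_m^2\qquad\text{for all }m<n_i .
$$

This event depends only on $(\gamma_i,\zeta_i)$. Once $n_i$ is fixed, (5.7) and the Chebyshev and Markov inequalities give

$$
\mathbb P(D_i^c)\le2^{-i-1} \tag{5.8}
$$

for all sufficiently small $\delta_i$.

*Step 2: the choice of $n_j$.* Suppose that the parameters with index below $j$ are fixed. Then $\mathbb P_j$ is defined. Let $D_{<j}=\bigcap_{i<j}D_i$, and let $A_j$ be the event that $D_{<j}$ holds and $t_i\|\gamma_i\|\le1/(2i)$ for all $i\ge j$.

Condition on a value of $(\gamma,\zeta)$ in $A_j$. By Lemma 5.1(b), $F_v\in\mathrm{Cvx}_6$ and $\min F_v\le\lambda_j/10$. The run is Gaussian in case (a), and it is an admissible biased run in case (b) by (5.5). Since the method is minimizing, dominated convergence provides $n_j>n_{j-1}$ with

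$$
\mathbb P_j\bigl(A_j\cap\{F_v(X_{n_j})>\lambda_j/3\}\bigr)\le2^{-j}.
$$

Let $B_j$ be the event that (5.6) fails at $j$. On $A_j\cap B_j$ we have $t_j|\langle v_j,X_{n_j}\rangle|\le1/2$, so (5.3) forces $F_v(X_{n_j})>\lambda_j/3$. Together with (5.7), this gives

$$
\mathbb P_j(B_j\cap D_{<j})\le2^{1-j}. \tag{5.9}
$$

*Step 3: comparison of $\mathbb P$ and $\mathbb P_j$.* Consider the transcript of length $n_j$, and add all the data of stages $i<j$ at its beginning. This enlarged transcript determines $B_j\cap D_{<j}$.

Fix $i\ge j$, drop the index $i$, and restrict $N$ to times $m<n_j$. Gaussian regression gives $\zeta=AN+\zeta'$, where $A$ is linear and $\zeta'$ is independent of $(\gamma,N)$. Replace the law of $N$ by $\nu$, keeping $A$ and the law of $\zeta'$. By Lemma 5.2(ii), this costs at most $\delta_i$ in total variation and can only decrease the covariance of $AN$. Therefore we still have

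$$
\mathbb E\|AN\|^2\le\delta_i,\qquad\mathbb E\langle\zeta,x\rangle^2\le\delta_i\|x\|^2. \tag{5.10}
$$

Let $\tilde{\mathbb P}$ be obtained by making this replacement for every $i\ge j$. The part of the transcript preceding the measurements has the same law under $\tilde{\mathbb P}$ and $\mathbb P_j$.

Given the copies, $v_i$ is Gaussian. Let its mean and covariance be $(\mu^0,C^0)$ under $\mathbb P_j$ and $(\mu,C)$ under $\tilde{\mathbb P}$. Both covariances are diagonal with strictly positive entries on $\mathcal H_i$. Since $\mu-\mu^0=\tilde{\mathbb E}[AN\mid V]$, (5.10) gives

$$
\mathbb E_j\|\mu-\mu^0\|^2\le\delta_i,\qquad
\bigl|\langle Cx,x\rangle^{1/2}-\langle C^0x,x\rangle^{1/2}\bigr|\le\sqrt{\delta_i}\,\|x\|. \tag{5.11}
$$

The second estimate is the triangle inequality for the $L^2$ norms of the regression residuals.

Let $\kappa_{i,m}$ and $\tilde\kappa_{i,m}$ be the two conditional laws of $\langle v_i,Z_m\rangle$ given the preceding transcript. Set

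$$
\Delta_{i,j}=\sum_{m<n_j}\mathbb E_j\,\mathrm{TV}(\kappa_{i,m},\tilde\kappa_{i,m}).
$$

This number depends only on $\mathbb P_j$, on $n_j$, and on the active version of stage $i$. We claim that $\Delta_{i,j}\to0$ as $\delta_i\to0$.

Fix a history, and let $z_l$ be the projection of $Z_l$ onto $\mathcal H_i$. Select, in order, a maximal linearly independent subfamily of $z_0,\dots,z_{m-1}$. If $z_m$ lies in its span, both kernels are the same point mass. Otherwise, both are normal laws obtained by conditioning on the measurements along that subfamily. Since $C^0$ is injective, the relevant Gram matrix is invertible and $\kappa_{i,m}$ has positive variance. The conditional mean and variance are thus continuous functions of $(\mu,C)$ at $(\mu^0,C^0)$.

The law $\mathbb P_j$ does not depend on $\delta_i$. By (5.11), the distance between the kernels tends to zero in $\mathbb P_j$-probability. It is bounded by one, which proves the claim.

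*Step 4: the choice of $\delta_i$.* After choosing $n_i$, take $\delta_i\le2^{-i}$ so small that (5.8) holds and $\Delta_{i,j}\le2^{-i}$ for $j=1,\dots,i$. This completes the recursive construction.

By (2.2) and the product inequality, the enlarged transcripts under $\mathbb P$ and $\mathbb P_j$ are at distance at most

$$
\sum_{i\ge j}(\delta_i+\Delta_{i,j})\le2^{2-j}.
$$

Let $D=\bigcap_iD_i$. Then $\mathbb P(D)\ge1/2$ by (5.8), and $\mathbb P(B_j\cap D)\le6\cdot2^{-j}$ by (5.9). By Borel–Cantelli, a.s. on $D$ only finitely many $B_j$ occur. By Fubini's theorem, there is a fixed value of $(\gamma,\zeta)$ in $D$ for which this holds with conditional probability one. For that value, Lemma 5.1(a) and (5.5) show that $f=F_v$ and the run (5.4) have the required properties. $\square$

### 5.4. Incompatibility of convergence and a priori bounds

Between the two thresholds, a method can detect a hidden direction. An a priori bound, however, forces it to act before it has located that direction.

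**Theorem 5.4.** *If $\operatorname{tr}Q=\infty$ and a method has an a priori bound for Gaussian runs, then the conclusion of Theorem 5.3 holds with a Gaussian run.*

*Proof.* Take $p=1$. Let the $v_j$ be independent centered Gaussian vectors, supported on finite sets $J_j\subset I_j$. Their coordinates are independent with variances $\pi_k=q_k/\Lambda_j$, where $\Lambda_j=\sum_{k\in J_j}q_k$. The copies are $v$ plus reference noise.

We first estimate the correlation between $v_j$ and $X_n$. Put $\tau_n=\sum_{m<n}\sigma_m^{-2}$. The covariance of $v_j$ has trace one and norm at most $\bar q/\Lambda_j$. Conditioning on $n$ copies decreases its trace by

$$
\sum_{k\in J_j}\frac{\pi_k^2}{\pi_k+q_k/\tau_n}\le\frac{\tau_n}{\Lambda_j}.
$$

A measurement along $z$ either leaves the current covariance $C$ unchanged or subtracts $Cz\otimes Cz/\langle Cz,z\rangle$ from it. The trace then decreases by at most $\|C\|\le\bar q/\Lambda_j$. Hence the conditional mean $\mu$ of $v_j$, given the transcript of length $n$, satisfies

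$$
\mathbb E\|\mu\|^2=1-\mathbb E\operatorname{tr}C\le\frac{\tau_n+n\bar q}{\Lambda_j}.
$$

Since $X_n$ is a function of the transcript,

$$
\mathbb E\bigl[\langle v_j,X_n\rangle^2\,\mathbf 1_{\{\|X_n\|\le j\}}\bigr]\le j^2\,\frac{\tau_n+(n+1)\bar q}{\Lambda_j}. \tag{5.12}
$$

This estimate is uniform in the parameters of all other stages.

We now choose the parameters recursively. Suppose that $t_1,\dots,t_j$ and $J_1,\dots,J_{j-1}$ are fixed. They determine $\lambda_j$ and the law of $w:=w_{j-1}(\theta_j)$. The closed sets

$$
O_m=\bigl\{x:\ r_n(z)\le2^{-j}\lambda_j\ \text{ whenever }n\ge m\text{ and }\|z-x\|<1/m\bigr\}
$$

increase to $\mathcal H$, by equicontinuity and pointwise convergence. Choose $n_j>n_{j-1}$ with $\mathbb P(w\notin O_{n_j})\le2^{-j}$, and set $t_{j+1}=4\max\{t_j,n_j\}$. Then choose $J_j$ so large that $v_j$ is regular with probability at least $1-2^{-j-1}$ and, by (5.12),

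$$
\mathbb P\bigl(\|X_{n_j}\|\le j,\ t_j|\langle v_j,X_{n_j}\rangle|>1\bigr)\le2^{-j}. \tag{5.13}
$$

Let $D$ be the event that all $v_i$ are regular, so that $\mathbb P(D)\ge1/2$. On $D$, Lemma 5.1(a) provides a minimizer within $3/t_{j+1}<1/n_j$ of $w$. If also $w\in O_{n_j}$, the a priori bound and Markov's inequality give

$$
\mathbb P\bigl(F_v(X_{n_j})>\lambda_j/3\mid v\bigr)\le3\cdot2^{-j}.
$$

With $B_j$ as before, (5.3) and (5.13) yield $\mathbb P(B_j\cap D)\le5\cdot2^{-j}$. Borel–Cantelli and Fubini finish the proof. $\square$

**Theorem 5.5 (the thresholds).** *In the setting of Section 2, the following statements hold, whether or not the exact information (5.1) is available.*

1. *A method with an a priori bound for unbiased runs exists for every $Q$.*
2. *A selecting method for unbiased runs exists if and only if $\operatorname{tr}Q^2<\infty$.*
3. *A selecting method with an a priori bound for unbiased runs exists if and only if $\operatorname{tr}Q<\infty$.*
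4. *A selecting method for biased runs exists if and only if $\operatorname{tr}Q<\infty$.*

*Statements 2–4 remain true if "selecting" is replaced by "minimizing, with outputs that are bounded with positive probability in every run".*

*Proof.* Existence follows from Theorem 3.3 and Propositions 4.1 and 4.2. A selecting method is minimizing and has a.s. bounded outputs. Necessity in statements 2, 3 and 4 therefore follows from Theorems 5.3(a), 5.4 and 5.3(b), respectively, with $\theta_j=j$. $\square$

**Remark 5.6.** Knowing a ball that contains a solution does not restore convergence. Let $\theta_j$ move back and forth between $0$ and $5$ in unit steps. In Lemma 5.1(b), a minimizer $y\varphi_0+z$ then satisfies $\|z\|\le|y|+3$ and $|y|\le6+\|z\|/2$. Thus the proofs use their hypotheses only for objectives with a minimizer of norm at most $25$. By (5.6), the outputs are a.s. unbounded or oscillate in the direction $\varphi_0$. In either case they do not converge weakly.

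## 6. Applications

### 6.1. Derivative-free methods

**Corollary 6.1.** *Consider any randomized adaptive method that observes exact function values and exact directional derivatives, one at a time. Let $X_n$ be its output after $n$ observations. If $f(X_n)\to\min f$ in probability for every $f\in\mathrm{Cvx}_L$, then $\sup_n\|X_n\|=\infty$ a.s. for some $f\in\mathrm{Cvx}_L$.*

*Proof.* By (5.1), each observation can be obtained in two calls: first query the direction, then the base point. Apply Theorem 5.3(a) with $Q=I$ to the resulting method, which ignores $G_n$. $\square$

Observation noise can be simulated from the random seed. The corollary therefore covers Kiefer–Wolfowitz, SPSA and random-direction schemes, with any anchoring or averaging. Their convergence theory in $\mathbb R^d$ cannot extend to all smooth convex objectives on a Hilbert space. Appendix A gives a quadratic example for deterministic methods.

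### 6.2. Growing raw variance

Theorem 3.3 also has consequences when the noise is $\mathcal H$-valued. Suppose that its conditional variances are deterministic numbers $s_n^2$. The pathwise condition of [4] requires $\sum_n\varepsilon_n^2s_n^2<\infty$ with $\sum_n\varepsilon_n=\infty$. By Cauchy–Schwarz, this forces $\sum_ns_n^{-2}=\infty$.

Now take $\xi_n=\sum_{i\le\ell_n}i^{-1/3}W_{n,i}e_i$, with independent standard Gaussians $W_{n,i}$. A suitable choice of $\ell_n$ makes $s_n^2$ grow as fast as desired. All the covariances are nevertheless dominated by the Hilbert–Schmidt operator $\operatorname{diag}(i^{-2/3})$. The method of Theorem 3.3 converges without knowing $(\ell_n)$.

### 6.3. Spatial white noise

Let $\mathcal H=H^s(\mathbb T^d)$ with $s\ge0$, and suppose that the derivative $Df(x)\in H^{-s}$ is observed in spatial white noise. Then $Q=(1-\Delta)^{-s}$. Convergence is achievable exactly when $s>d/4$, and it is compatible with an a priori bound exactly when $s>d/2$.

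For smooth convex energies on $H^1$, one can therefore have both conclusions in dimension one. In dimensions two and three, either is achievable, but not by the same method. From dimension four on, no method converges for all such energies.

## 7. Comparison with related work

### 7.1. Colao–Foglia and other convergence theorems

Strong convergence to a selected minimizer is proved in [4] for anchored iterations, and by Kassing, Weissmann and Döring [11] for decaying Tikhonov regularization. Geiersbach and Pflug [8] and Combettes and Madariaga [5] obtain weak convergence of stochastic gradient methods. These results assume that the norm of the noise has a finite second moment, as does the minibatch Halpern analysis of Bravo and Contreras [3].

Our propositions in Section 4 use standard arguments. To our knowledge, convergence at the Hilbert–Schmidt threshold and the three necessity statements are new. Statement 4 of Theorem 5.5 shows that, among the covariance bounds (2.1), finite variance is exactly the right assumption once the bias may depend on the past, as it may in [4].

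### 7.2. Laurent–Loubes–Marteau, Ermakov, and Robins–van der Vaart

The gap between testing and estimation is classical. In heteroscedastic Gaussian models, detection is governed by the sum of squared variances; see Laurent, Loubes and Marteau [13]. Ermakov [7] treats distinguishability in function spaces. Confidence sets based on estimating a squared norm from a split sample are developed by Robins and van der Vaart [17]. Lemma 3.2 and the case $p=2$ of Lemma 5.2 adapt these ideas.

The case $p=1$ of Lemma 5.2 uses the innovations process of filtering theory [10]. That contamination can remove the advantage of testing over estimation was shown, in a different model, by Diakonikolas, Kane and Stewart [6].

These works do not concern optimization. Our lower bounds must in addition handle adaptive queries and exact function values, and must produce one convex objective on which a method fails infinitely often.

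### 7.3. Seidman, Ben-Artzi et al., and Peixoto et al.

Seidman [18] showed that least-squares approximations over increasing subspaces can diverge for ill-posed linear problems. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [2] use diagonal arguments to rule out convergent deterministic algorithms for several problems specified by the entries of an infinite matrix. These are the closest precursors of Corollary 6.1, which allows randomized queries at arbitrary points.

Peixoto, Csillag, da Costa and Saporito [16] obtain objective bounds in Hilbert space from directional derivatives, against comparators in a dense subspace. Corollary 6.1 shows that no method with this oracle can also have iterates converging to a minimizer on the whole class $\mathrm{Cvx}_L$.

### 7.4. Summary of assumptions and conclusions

| Covariance bound | A priori bound (unbiased) | Strong convergence (unbiased) | Both by one method | Strong convergence (biased) |
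|---|---|---|---|---|
| $\operatorname{tr}Q<\infty$ | yes | yes | yes | yes |
| $\operatorname{tr}Q^2<\infty=\operatorname{tr}Q$ | yes | yes | no | no |
| $\operatorname{tr}Q^2=\infty$ | yes | no | no | no |

## 8. Conclusion

For the oracles (2.1), anchoring reaches the limit of what any method can do. Whenever some minimizing method has bounded outputs, a Halpern iteration converges strongly to $P_S(u)$. The threshold is the Hilbert–Schmidt condition for unbiased noise. It becomes the trace condition if one also requires an a priori bound or tolerance of predictable bias.

We have not optimized the number of calls in Theorem 3.3. We also leave open the classification of covariances whose shape changes with time, and whether equicontinuity can be dropped in Theorem 5.4.

## Appendix A. A quadratic counterexample

For deterministic methods that use only function values, a resisting oracle in the style of [15] shows that the obstruction is not caused by poor conditioning.

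Fix a unit vector $\varphi$ and write $y=\langle\varphi,x\rangle$. For orthonormal vectors $v_i\perp\varphi$, put

$$
f_j(x)=\tfrac12\|x\|^2-\sum_{i=1}^j2^{-i/2}(y+2-i)\langle v_i,x\rangle,\qquad0\le j\le\infty .
$$

For finite $j$, this function is strongly convex and has a $2$-Lipschitz gradient. Since $\sum_{i\ge1}2^{-i}(y+2-i)^2=y^2+2$, its minimum at fixed $y$ is

$$
\tfrac12\sum_{i>j}2^{-i}(y+2-i)^2-1 .
$$

Its minimizer therefore has $y=j$. A method that minimizes $f_j$ must have $\|X_{n_j}\|\ge j-1$ at some time $n_j>n_{j-1}$.

Choose $v_{j+1}$ orthogonal also to the first $n_j$ queries of that run, and continue. The runs on $f_\infty$ and $f_j$ then agree up to time $n_j$, so the outputs on $f_\infty$ are unbounded. Yet $f_\infty$ is a convex quadratic with a line of minimizers, and its Hessian has spectrum $\{0,1,2\}$.
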